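# BLS: Batched Local Search for k-means with Ratio 3 + ε in Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search is a standard tool for the Euclidean k-means problem, but its known analyses change only a few centers per round and therefore use at least order $k$ rounds. The FLS algorithm of Huang et al. examines $O(k^2)$ swap pairs per round and has expected ratio $100+\epsilon$ when every optimal cluster has size $\Omega(n/k)$. We give a local search algorithm that executes many swaps at once and needs no assumption on cluster sizes. For every fixed $\epsilon>0$, it finds $k$ centers in $\mathbb R^d$ with expected ratio $3+\epsilon$ in $O(\log n)$ rounds, or in $O(1)$ rounds from a constant-factor solution. On a PRAM with real arithmetic, it has polylogarithmic depth and work $ndk^{O(1/\epsilon^2)}\log n$. With the search space limited to $O(k^2)$ swap pairs per round, the same algorithm has expected ratio $6+\epsilon$, work $\tilde O(ndk)$ and polylogarithmic depth.

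## 1 Introduction

Given $n$ points in $\mathbb R^d$, the k-means problem asks for $k$ centers that minimize the total squared distance from the points to their nearest centers. The problem is NP-hard. In practice it is usually handled by Lloyd's heuristic [Lloyd, 1982] with k-means++ seeding, which has expected ratio $O(\log k)$ [Arthur and Vassilvitskii, 2007].

Local search gives constant ratios. Kanungo et al. [2004] obtained $9+\epsilon$ with swaps of bounded size, and showed that the factor 9 is tight for such local optima. Lattanzi and Sohler [2019] and Choo et al. [2020] chose the incoming center by $D^2$-sampling and reached a constant ratio in $O(k\log\log k)$ and $O(k)$ rounds, respectively. The FLS algorithm [Huang *et al.*, 2022] assumes that each optimal cluster has at least $\beta n/k$ points for a constant $\beta$. It searches $O(k^2)$ swap pairs per round and has expected ratio $100+\epsilon$ in time $O(ndk^3\log\frac1\epsilon)$. Sampled multi-swaps were later studied in [Huang *et al.*, 2023; Beretta *et al.*, 2023]. The latter paper obtains ratio 26.64 with single swaps and $9+\epsilon$ with larger ones.

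In all these algorithms the candidate swaps of one round can be evaluated in parallel, but only one of them is executed. Replacing a constant fraction of the centers thus takes $\Omega(k)$ rounds, however many processors are available. Executing all improving swaps together does not work. Two swaps may count the same gain, or each may remove the center on which the other relies.

We propose an algorithm, named BLS, that removes this bottleneck. Firstly, only a small random fraction of the centers may be removed in a round. This makes the losses of different swaps additive. Secondly, a random-prefix rule selects a batch of swaps whose gains can be collected together. One round then removes, in expectation, a constant fraction of the excess cost rather than a $1/k$ fraction. Thirdly, the search is run on a constant number of translated copies of the input, so the lower bound of 9 does not apply. For fixed $\epsilon$, and with centers allowed anywhere in $\mathbb R^d$, our contributions are the following.

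- BLS has expected ratio $3+\epsilon$ on every Euclidean instance. It uses $O(\log n)$ rounds, polylogarithmic depth and work $ndk^{O(1/\epsilon^2)}\log n$. The best published ratio that we know of, even for sequential polynomial time, is $3+\ln2+\epsilon\approx3.694$ [Anand *et al.*, 2026].
- With $O(k^2)$ swap pairs per round, as in FLS, the expected ratio is $6+\epsilon$, the work is $\tilde O(ndk)$, and the depth remains polylogarithmic.
- Starting from an $\alpha$-approximation, $\alpha\ge2$, both versions need only $O(\log\alpha)$ rounds, independently of $n$ and $k$.

Our main claim is that these ratios are reached in so few rounds; we claim no priority for the value 3 as a sequential ratio. The hidden constants are large, and the version with ratio $3+\epsilon$ has a larger search space than FLS. The results are theoretical, and we report no experiments.

### 1.1 Other Related Works

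The closest parallel result is that of Blelloch and Tangwongsan [2010]. They parallelize each step of local search and obtain ratio $81+\epsilon$ for k-means, but their bound on the number of steps is linear in $k$. The k-means|| method [Bahmani *et al.*, 2012] samples more than $k$ centers in a few rounds and leaves the reduction to $k$ centers to another algorithm. Constant ratios are known in the massively parallel model [Cohen-Addad *et al.*, 2025; Czumaj *et al.*, 2026]. Those works optimize memory and communication rounds rather than the constant.

Among sequential algorithms, ratio $4+\epsilon$ is obtained by LP rounding [Byrka *et al.*, 2026], and $3+\ln2+\epsilon$ by dual fitting [Anand *et al.*, 2026]. Local search with a modified objective was used for k-median in [Cohen-Addad *et al.*, 2022]. Other borrowed techniques are credited where they are used.

## 2 Preliminaries

Let $P=(p_1,\dots,p_n)$ be the input, let $2\le k<n$, and let $OPT$ be the optimal cost. We write $d(p,q)=\|p-q\|^2$, $d(p,C)=\min_{c\in C}d(p,c)$ and $x^+=\max(x,0)$. A center set is a list of $k$ points. Repeated entries count as different centers, and ties are broken by position.

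A sequence $Y=(y_1,\dots,y_n)$ of points is also viewed as a vector in $\mathbb R^{nd}$. Its cost is $\Delta(Y,C)=\sum_i d(y_i,C)$. When $Y$ and $C$ are clear, $c(i)$ is the center nearest to $y_i$, and

$$D_i=d(y_i,C),\qquad D(J)=\sum_{i\in J}D_i,\qquad r_i=c(i)-y_i,\qquad \Delta=\Delta(Y,C)=\|r\|^2 .$$

For the analysis, fix an optimal clustering of $P$, given by nonempty index sets $I_1,\dots,I_{k'}$ with $k'\le k$. For any $Y$, let $o_h$ be the mean of the points $y_i$ with $i\in I_h$. Define $(AY)_i=y_i-o_h$ for $i\in I_h$. Then $A$ is an orthogonal projection of $\mathbb R^{nd}$, and $\|AP\|^2=OPT$. Put $H_h=\sum_{i\in I_h}d(y_i,o_h)$ and $H=\sum_hH_h=\|AY\|^2$. For every point $z$,

$$\sum_{i\in I_h}d(y_i,z)=H_h+|I_h|\,d(o_h,z).\tag{1}$$

We use a concurrent-read PRAM with exact real arithmetic and unit-cost uniform and Gaussian samples. Work is the total number of operations, and depth is the parallel time. The notation $\tilde O$ hides factors polylogarithmic in $n$.

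The algorithm has three parameters: the number $m\ge1$ of points averaged to form a candidate center, the swap size $t\ge1$, and the accuracy $\epsilon\in(0,1]$. Constants in $O(\cdot)$ may depend on all three. We set

$$\omega=1+\frac1t,\qquad \rho=1+\frac1m+2\omega,\qquad \delta=\frac{\epsilon}{10^5},\qquad \pi=\frac{\delta^t(1-\delta)^t}{2},$$

$$\zeta=\frac{\pi\delta}{8},\qquad \kappa=\frac{\pi}{24/\zeta+32t},\qquad L=m\left\lceil\frac2\delta\Big(\frac4{\delta^3}\Big)^m\ln(2t)\right\rceil .$$

Note that $1<\omega\le2$ and $\rho\le6$.

## 3 The Proposed BLS Algorithm

BLS starts from a crude solution obtained by projecting the points to a random line (Algorithm 1). It improves this solution in *rounds*, each of which is one call of Algorithm 3.

In a round we sample a set $Q$ of candidate centers and mark some of the current centers at random. Let $K$ be the set of unmarked centers. A *swap* is a pair $\sigma=(R,T)$, where $R$ is a set of marked centers with $1\le|R|\le t$, and $T$ is a list of $|R|$ points of $Q$. Executing $\sigma$ replaces $R$ by $T$. Its *loss* is

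$$\ell(\sigma)=\sum_{i:\,c(i)\in R}\big(d(y_i,K\cup T)-D_i\big)^+ .$$

The *gain* of a set $Z$ is $G(Z)=\Delta-\Delta(Y,C\cup Z)$. The marginal gain

$$G(T\mid Z)=G(Z\cup T)-G(Z)=\sum_i\big(d(y_i,C\cup Z)-d(y_i,T)\big)^+$$

can only decrease as $Z$ grows.

Algorithm 2 chooses the batch. It keeps a set $U$ of used centers and a set $Z$ of used candidates. To *record* $(R,T)$ means to add $R$ to $U$ and $T$ to $Z$. For a threshold $\tau$, a swap $\sigma=(R,T)$ is *$\tau$-eligible* if

$$R\cap U=\emptyset,\qquad \ell(\sigma)\le\tau/\zeta,\qquad G(T\mid Z)-\ell(\sigma)\ge\tau .$$

Recording never makes an ineligible swap eligible, and a recorded swap is ineligible from then on. Only some of the recorded swaps are executed.

Algorithm 4 first runs $O(\log n)$ rounds to reach a constant ratio. It then runs a constant number of phases on translated copies of $P$.

---

**Algorithm 1** Projection-Seeding

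**Input:** An instance $(P,k)$. **Output:** A center set.

1. Draw a standard Gaussian vector $\theta\in\mathbb R^d$ and sort the values $\langle\theta,p_i\rangle$.
2. Cut the sorted list at its $k-1$ largest gaps, and take one input point from each piece as a center.
3. Perform steps 1–2 four times independently, and **return** the cheapest center set.

---

**Algorithm 2** Select-Batch

**Input:** $Y$, $C$ and the set of all swaps. **Output:** A batch $B$.

1. Set $U=Z=B=\emptyset$.
2. **for** $\tau=\Delta,\Delta/2,\Delta/4,\dots$ with $\tau\ge\zeta\Delta/k$, repeat the following *pass* **while** the set $E$ of $\tau$-eligible swaps is nonempty:
   - Order $E$ uniformly at random as $\sigma_1,\dots,\sigma_{|E|}$.
   - Let $E_j\subseteq E$ be the swaps that would remain $\tau$-eligible after recording $\sigma_1,\dots,\sigma_j$.
   - Let $j^*$ be the least $j\le|E|$ that is a power of two or equals $|E|$, and satisfies $|E_j|\le|E|/2$.
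   - Add to $B$ every $\sigma_j$ with $j\le j^*$ and $\sigma_j\in E_{j-1}$.
   - Record $\sigma_1,\dots,\sigma_{j^*}$, and give each of them *level* $\tau$.
3. **return** $B$.

---

**Algorithm 3** Batch-Swap

**Input:** Points $Y$ and a center set $C$. **Output:** A center set $C'$.

1. If $\Delta=0$, **return** $C$.
2. Draw $Lk$ indices independently, each equal to $i$ with probability $D_i/\Delta$. The *pool* consists of $C$ and the drawn points $y_i$.
3. Let $Q$ be the set of means of all $m$-tuples from the pool, with repetitions allowed.
4. Mark each center of $C$ independently with probability $\delta$.
5. Compute $B$ by Select-Batch, execute all its swaps, and **return** the result.

---

**Algorithm 4** BLS

**Input:** $(P,k)$ and parameters $m,t,\epsilon$. **Output:** A center set.

1. Call Projection-Seeding, and apply $N_0=\lceil\frac2\kappa\ln(98n^7)\rceil$ rounds on $P$. Call the result $\bar C$.
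2. Set $u_0=0\in\mathbb R^{nd}$, $N_1=\lceil\delta^{-2}\rceil$ and $N_2=\lceil(\kappa\delta)^{-1}\rceil$.
3. **for** $s=0,\dots,N_1-1$:
   - Set $Y=P-\omega u_s$, and draw $j$ uniformly from $\{0,\dots,N_2-1\}$.
   - Starting from $\bar C$, apply $j$ rounds on $Y$. Call the result $C_s$.
   - Set $(e_s)_i=c(i)-p_i$, where $c(i)$ is the center of $C_s$ nearest to $y_i$.
   - Set $u_{s+1}=u_s+\delta\big(e_s-(\rho-\omega)u_s\big)$.
4. **return** the set $C_s$ that minimizes $\Delta(P,C_s)$.

---

**Theorem 1.** *Fix integers $m,t\ge1$ and $\epsilon\in(0,1]$. On every Euclidean instance, BLS returns a set $C$ of at most $k$ points of $\mathbb R^d$ with*

$$\mathbb E\,\Delta(P,C)\le\Big(3+\frac1m+\frac2t+\epsilon\Big)OPT .$$

*It uses $O(\log n)$ rounds, each with $O(k^{(m+1)t})$ candidate swaps. Each round has depth $O(\log(nd)\log^2k)$ and work*

$$O\big(ndk^m+(n+k^t)k^{mt}\log^3k\big).$$

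*If the seeding is replaced by a solution of expected cost at most $\alpha\,OPT$, for a given $\alpha\ge2$, then $O(\log\alpha)$ rounds suffice.*

Taking $m=\lceil3/\epsilon\rceil$, $t=\lceil6/\epsilon\rceil$ and accuracy $\epsilon/3$ gives ratio $3+\epsilon$. Taking $m=t=1$ gives ratio $6+\epsilon$ with $O(k^2)$ swap pairs per round and work $\tilde O(ndk)$. In both cases the total depth is $O(\log n\log(nd)\log^2k)$. Section 3.1 proves the resource bounds, and Section 3.2 proves the ratio.

### 3.1 Data Structure

There are $O(k^m)$ candidates, $O(k^{mt})$ lists $T$ and $O(k^{(m+1)t})$ swaps. At the start of a round we store $d(y_i,z)$ for all $i$ and all $z\in Q$; note that $Q$ contains $C$. This takes work $O(ndk^m)$ and depth $O(\log(nd))$.

We group the indices by $c(i)$. For each list $T$ and each center $c$, we store the sum of $(d(y_i,K\cup T)-D_i)^+$ over the group of $c$. This takes $O(n)$ work per list, and every loss is then a sum of at most $t$ stored numbers. Given $U$ and $Z$, all values $G(T\mid Z)$ take work $O(nk^{mt})$. Hence the eligible swaps can be listed with work $O((n+k^t)k^{mt})$ and depth $O(\log n)$.

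In a pass, parallel sorting produces the random order and the first position at which each center and each candidate occurs. We evaluate the $O(\log k)$ possible values of $j^*$ in parallel.

It remains to test whether $\sigma_j\in E_{j-1}$. This can hold only if none of the centers removed by $\sigma_j$ occurs earlier, which leaves at most $k$ positions $j$. For each $i$, we compute prefix minima of $d(y_i,z)$ over the candidates $z$ in order of first occurrence. Each remaining test then takes $O(n)$ work.

There are $O(\log k)$ thresholds. Each pass at least halves $|E|$, so there are $O(\log k)$ passes per threshold. This gives the stated bounds for a round. Outside the rounds, BLS needs work $O(ndk+n\log n)$ and depth $O(\log(nd))$. The number of rounds is at most $N_0+N_1N_2=O(\log n)$.

### 3.2 Analysis

We first study one round on an arbitrary pair $(Y,C)$ with $\Delta>0$. Call cluster $h$ *costly* if $D(I_h)\ge\delta\Delta/k$, and *cheap* otherwise.

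**Definition 1.** *A point $z$ is good for cluster $h$ if*
$$\sum_{i\in I_h}d(y_i,z)\le\Big(1+\frac1m+3\delta\Big)H_h+2\delta D(I_h).$$

The first lemma combines the averaging argument of Inaba et al. [1994] with a device from $D^2$-sampling algorithms [Jaiswal *et al.*, 2014; Bhattacharya *et al.*, 2018]: a point that is unlikely to be sampled can be represented by its current center.

**Lemma 1.** *For each costly cluster $h$, the set $Q$ contains a good point with probability at least $1-\frac1{2t}$.*

*Proof.* Let $n_h=|I_h|$ and $\bar D=D(I_h)/n_h$. Call $i\in I_h$ *light* if $D_i<\delta^2\bar D$. Put $\tilde y_i=c(i)$ for light $i$, and $\tilde y_i=y_i$ otherwise. In both cases $d(\tilde y_i,y_i)\le\delta^2\bar D$.

For a uniformly random tuple in $I_h^m$, the mean of the corresponding points $y_i$ has expected squared distance $H_h/(mn_h)$ from $o_h$. By Markov's inequality, this squared distance is at most $(1+\delta)H_h/(mn_h)$ for at least a $\delta/2$ fraction of the tuples. For such a tuple, let $z$ be the mean of the corresponding points $\tilde y_i$. Using $\|a+b\|^2\le(1+\delta)\|a\|^2+(1+1/\delta)\|b\|^2$, we get

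$$d(z,o_h)\le(1+\delta)^2\frac{H_h}{mn_h}+\Big(1+\frac1\delta\Big)\delta^2\bar D\le\Big(\frac1m+3\delta\Big)\frac{H_h}{n_h}+2\delta\bar D .$$

By (1), $z$ is good.

Split the draws into $L$ blocks of size $k$. A non-light index $i\in I_h$ has $D_i/\Delta\ge\delta^3/(kn_h)$. For the analysis only, reject all other indices, and reject non-light indices at random so that each is accepted with probability exactly $\delta^3/(kn_h)$ per draw. The first accepted index of a block then equals a given non-light $i$ with probability at least $(1-\delta^3)\delta^3/n_h$.

Now toss a fair coin for each block. On heads, the block outputs its first accepted index, if there is one. On tails, it picks a uniform index of $I_h$ and outputs it if it is light. Each $i\in I_h$ is output with probability at least $\delta^3/(4n_h)$, and in that case $\tilde y_i$ is in the pool.

Thus $m$ blocks yield a good point of $Q$ with probability at least $\frac\delta2(\delta^3/4)^m$. There are $L/m$ independent groups of $m$ blocks, and the choice of $L$ finishes the proof. □

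Next we analyze Algorithm 2, with $Q$ and the marks fixed. Let $S_B$ and $S$ be the sums of the levels of the executed swaps and of the recorded swaps, respectively. Let $Z^*$ be the final set $Z$.

**Lemma 2.** *The swaps in $B$ remove disjoint sets of centers, and*

$$\Delta(Y,C')\le\Delta-S_B,\qquad \mathbb E\,S\le4\,\mathbb E\,S_B,\qquad G(Z^*)\le\frac3\zeta S .$$

*Proof.* An executed swap is eligible with respect to all swaps recorded before it. So the removed sets are disjoint, and $C'$ has $k$ entries.

Let $Z_B$ be the set of inserted points. Let $\ell_i$ be the term of index $i$ in the loss of the executed swap that removes $c(i)$, or 0 if there is no such swap. Then

$$d(y_i,C')\le d(y_i,C\cup Z_B)+\ell_i .$$

This is clear if $d(y_i,Z_B)\le D_i$. Otherwise it holds because $C'$ contains either $c(i)$ or the set $K\cup T$ of the swap that removes $c(i)$. Summing gives $\Delta(Y,C')\le\Delta-G(Z_B)+\sum_{\sigma\in B}\ell(\sigma)$.

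The marginal gain of an executed swap over its executed predecessors is at least its marginal gain over all recorded predecessors. By eligibility, the latter is at least its loss plus its level. This proves the first inequality.

For the second, condition on the start of a pass. Let $j^\circ$ be the least integer $j$ with $|E_j|\le|E|/2$. It exists because $E_{|E|}=\emptyset$, and $j^\circ\le j^*\le2j^\circ$. The event $j\le j^\circ$ is determined by $\sigma_1,\dots,\sigma_{j-1}$. On this event, $E_{j-1}$ consists of more than $|E|/2$ swaps that have not appeared yet, so $\sigma_j\in E_{j-1}$ with probability at least $1/2$. The expected number of swaps added to $B$ in the pass is therefore at least $\mathbb E j^\circ/2\ge\mathbb E j^*/4$. Multiply by $\tau$ and sum over the passes.

For the third, consider a swap recorded at level $\tau$. It was $\tau$-eligible when its pass began. If $\tau<\Delta$, it was not $2\tau$-eligible at the end of the previous level, although the first two conditions of $2\tau$-eligibility held then. Hence from that time on,

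$$G(T\mid Z)<\ell(\sigma)+2\tau\le3\tau/\zeta .$$

If $\tau=\Delta$, then $G(T\mid Z)\le\tau$ trivially. Summing the marginal gains of the recorded swaps proves the claim. □

We now show that the recorded swaps account for the value of every other swap. For a swap $\sigma=(R,T)$ and an index set $J$, define

$$v_J(\sigma)=\sum_{i\in J}\big(D_i-d(y_i,T)\big)^+-\ell(\sigma),\qquad G_J=\sum_{i\in J}\big(D_i-d(y_i,C\cup Z^*)\big).$$

For a center $c$, let $S_c$ be the sum of the levels of the recorded swaps whose removed set contains $c$. Note that $\sum_cS_c\le tS$.

**Lemma 3.** *For every swap $\sigma=(R,T)$ and every index set $J$,*

$$v_J(\sigma)^+\le4\zeta D(J)+\frac{4\zeta\Delta}{k}+2G_J+4\sum_{c\in R}S_c .$$

*Proof.* Write $v=v_J(\sigma)$. All terms on the right are nonnegative, so we may assume $v>4\zeta D(J)$ and $v>4\zeta\Delta/k$. Since $v\le\Delta$, Algorithm 2 uses a threshold $\tau$ with $v/4<\tau\le v/2$. Moreover,

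$$\ell(\sigma)\le D(J)<\frac v{4\zeta}<\frac\tau\zeta .$$

At the end of level $\tau$, the swap $\sigma$ is not $\tau$-eligible. If $R\cap U\ne\emptyset$ at that time, some $c\in R$ has $S_c\ge\tau>v/4$, and we are done.

Otherwise $G(T\mid Z^*)<\ell(\sigma)+v/2$. On the other hand,

$$G(T\mid Z^*)\ge\sum_{i\in J}\big(d(y_i,C\cup Z^*)-d(y_i,T)\big)^+\ge v+\ell(\sigma)-G_J .$$

Thus $v<2G_J$. □

It remains to exhibit swaps of large total value. Let $s_h$ be the center of $C$ nearest to $o_h$; we say that $s_h$ *captures* $h$. For $i\in I_h$, put $\gamma_i=d(y_i,s_h)-D_i\ge0$, and let $\Gamma=\sum_i\gamma_i$. The next lemma is the reassignment bound of Kanungo et al. [2004], with its inner product retained.

**Lemma 4.** $\Gamma\le2H+2\langle AY,r\rangle\le3H+\Delta$.

*Proof.* By (1) and the choice of $s_h$,

$$\sum_{i\in I_h}d(y_i,s_h)\le H_h+\sum_{i\in I_h}d(o_h,c(i)).$$

Since $c(i)-o_h=r_i+(AY)_i$, summing over $h$ gives $\Gamma+\Delta\le H+\|r+AY\|^2$. This is the first inequality. The second follows from $2\langle AY,r\rangle\le H+\Delta$. □

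Define the *excess* of $(Y,C)$ as

$$\mathrm{Ex}(Y,C)=\Delta-\rho H-2\omega\langle AY,r\rangle .$$

The following is the key lemma. Its constant $\kappa$ does not depend on $n$ or $k$.

**Lemma 5.** *For every $Y$ and $C$, a round never increases $\Delta(Y,\cdot)$, and*

$$\Delta-\mathbb E\,\Delta(Y,C')\ge\kappa\big(\mathrm{Ex}(Y,C)-60\delta(\Delta+H)\big).$$

*Proof.* If $\Delta=0$, then $r=0$ and the claim is trivial. Let $\Delta>0$. Monotonicity follows from Lemma 2.

*Step 1: reference pairs.* We use the weighted pairs of [Arya *et al.*, 2004; Gupta and Tangwongsan, 2008]. Call a center *lonely* if it captures no cluster. To each center $c$ that captures $q\ge1$ clusters, assign $q-1$ lonely centers, using no lonely center twice. This is possible because $k'\le k$.

- If $q\le t$, form one pair $(R,F)$ of weight 1. Here $R$ consists of $c$ and its lonely centers, and $F$ is the set of clusters captured by $c$.
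- If $q>t$, form a pair $(\{c'\},\{h\})$ of weight $1/(q-1)$ for each lonely center $c'$ assigned to $c$ and each $h$ captured by $c$.

Every pair has $|R|=|F|\le t$, and $s_h\in R$ implies $h\in F$. Every cluster lies in pairs of total weight 1, and every center lies in pairs of total weight at most $\omega$. The total weight is at most $k$. We write $\sum w(\cdot)$ for a weighted sum over the pairs.

*Step 2: each pair is available with constant probability.* Fix $(R,F)$ and let $J=\bigcup_{h\in F}I_h$. For $c\in R$, let $\nu(c)$ be the center of $C\setminus R$ nearest to $c$. Let $\mathcal E$ be the event that

- $Q$ contains a good point for every costly $h\in F$,
- every $c\in R$ is marked, and
- every $\nu(c)$ with $c\in R$ is unmarked (this condition is void if $R=C$).

By Lemma 1 and the independence of the marks, $\Pr[\mathcal E]\ge\pi$.

On $\mathcal E$, let $z_h$ be the first good point of $Q$ for each costly $h\in F$, and let $z_h=s_h\in Q$ for each cheap $h\in F$. With $T=(z_h)_{h\in F}$, the pair $\sigma=(R,T)$ is a swap.

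*Step 3: the value of this swap.* We bound the contribution of each index $i\in I_h$ to $v_J(\sigma)$, conditioned on $\mathcal E$.

If $h\in F$ is costly, the contribution is at least

$$\big(D_i-d(y_i,z_h)\big)^+-\big(d(y_i,z_h)-D_i\big)^+=D_i-d(y_i,z_h).$$

Any other index contributes a negative amount only through the loss, and hence only if $c(i)\in R$. Consider such an index. If $h\in F$ is cheap, then $s_h\in T$, so its loss term is at most $\gamma_i$.

If $h\notin F$, then $s_h\notin R$. When $s_h$ is unmarked, the loss term is again at most $\gamma_i$. The conditional probability that $s_h$ is marked is at most $\delta$. In that case we use the unmarked center $\nu(c(i))$, for which

$$\|y_i-\nu(c(i))\|\le\|y_i-c(i)\|+\|c(i)-s_h\|\le3\|y_i-s_h\| .$$

The loss term is then at most $9(D_i+\gamma_i)$.

We apply Definition 1 to the costly clusters and use $0\ge D(I_h)-\delta\Delta/k$ for the cheap ones. This gives $\mathbb E[v_J(\sigma)\mid\mathcal E]\ge V$, where

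$$V=\sum_{h\in F}\Big((1-2\delta)D(I_h)-\Big(1+\frac1m+3\delta\Big)H_h-\frac{\delta\Delta}k\Big)-\sum_{i:\,c(i)\in R}\big(\gamma_i+9\delta(D_i+\gamma_i)\big).$$

By Step 1 and Lemma 4,

$$\begin{aligned}\sum wV&\ge(1-3\delta)\Delta-\Big(1+\frac1m+3\delta\Big)H-\omega\Gamma-18\delta(\Delta+\Gamma)\\&\ge\mathrm{Ex}(Y,C)-39\delta\Delta-57\delta H.\end{aligned}\tag{2}$$

*Step 4: comparison with the batch.* For each pair,

$$\mathbb E\big[\mathbf 1_{\mathcal E}\,v_J(\sigma)^+\big]\ge\Pr[\mathcal E]\,V^+\ge\pi V .$$

The right side of Lemma 3 is defined and nonnegative whether or not $\mathcal E$ occurs. By Step 1, we have $\sum wD(J)=\Delta$, $\sum wG_J=G(Z^*)$ and $\sum w\sum_{c\in R}S_c\le2tS$. Lemmas 3 and 2 therefore give

$$\pi\sum wV\le8\zeta\Delta+\Big(\frac6\zeta+8t\Big)\mathbb E\,S\le\pi\delta\Delta+\frac\pi\kappa\,\mathbb E\,S_B .$$

Combine this with (2) and $S_B\le\Delta-\Delta(Y,C')$. □

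We next bound the cost after step 1 of BLS. One-dimensional random projections were used for seeding by Charikar et al. [2023]; we need only a crude estimate.

**Lemma 6.** *Projection-Seeding has expected cost at most $98n^7OPT$, and $\mathbb E\,\Delta(P,\bar C)\le47\,OPT$.*

*Proof.* We may assume that the points are not all equal. Consider one trial. Let $\lambda$ be the $k$-th largest gap, and let $W=\sum_i\langle\theta,(AP)_i\rangle^2$, so that $\mathbb E\,W=OPT$. There are $k+1$ points whose projections are pairwise at least $\lambda$ apart. Two of them share an optimal cluster, which gives $\lambda^2\le2W$.

Let $\xi$ be the minimum of $|\langle\theta,p_i-p_j\rangle|/\|p_i-p_j\|$ over pairs with $p_i\ne p_j$. Each projected point is within $n\lambda$ of the projected center of its piece. So the cost of the trial is at most $2n^3W/\xi^2$.

For $x\ge1$, Markov's inequality gives $\Pr[W>x\,OPT]\le1/x$. A union bound with the Gaussian density gives $\Pr[\xi<1/(n^2x)]\le1/x$. The cost thus exceeds $2n^7x^3OPT$ with probability at most $2/x$.

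For $y\ge1$, the best of four trials therefore costs more than $2n^7y\,OPT$ with probability at most $16y^{-4/3}$. Integration bounds its expected cost by $2n^7(1+48)OPT$.

Now apply Lemma 5 with $Y=P$, so that $H=OPT$. We have $2\omega\langle AP,r\rangle\le4\sqrt{H\Delta}\le\Delta/4+16H$. Since $\rho\le6$ and $60\delta\le1/4$, a round lowers the cost by at least $\kappa(\Delta/2-23\,OPT)$ in expectation. Equivalently,

$$\mathbb E\,\Delta(P,C')-46\,OPT\le(1-\kappa/2)\big(\Delta(P,C)-46\,OPT\big).\tag{3}$$

Iterating $N_0$ times proves the second claim. □

The excess contains the inner product $\langle AY,r\rangle$. Bounding this term by the Cauchy–Schwarz inequality leads to the factor 9. The translations instead make it telescope, by the potential argument for online gradient descent [Zinkevich, 2003].

**Lemma 7.** *Let $\bar\Delta=\Delta(P,\bar C)$. Conditioned on $\bar C$,*

$$\frac1{N_1}\sum_{s<N_1}\mathbb E\|e_s\|^2\le(\rho+\delta)\,OPT+1500\,\delta\bar\Delta .$$

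*Proof.* Fix a phase $s$. Write $u=u_s$, $e=e_s$ and $Y=P-\omega u$, and let $r$ refer to $(Y,C_s)$. Put

$$g=e-(\rho-\omega)u,\qquad x=AY-u .$$

Then $u_{s+1}=u+\delta g$ and $r=e+\omega u=g+\rho u$. Expanding $\|e\|^2=\|r-\omega u\|^2$ and using the definition of the excess gives

$$\|e\|^2=\mathrm{Ex}(Y,C_s)+\rho H+2\omega\langle g,x\rangle+2\omega\rho\langle u,x\rangle+\omega^2\|u\|^2 .$$

Since $A$ is an orthogonal projection,

$$H=OPT-2\omega\langle AP,u\rangle+\omega^2\|Au\|^2,\qquad \langle u,x\rangle=\langle AP,u\rangle-\omega\|Au\|^2-\|u\|^2 .$$

After substitution, the terms $\langle AP,u\rangle$ cancel and $\|Au\|^2$ has a negative coefficient. Also $2\omega\rho-\omega^2\ge5$. Hence

$$\|e\|^2\le\rho\,OPT+\mathrm{Ex}(Y,C_s)+2\omega\langle g,x\rangle-5\|u\|^2 .\tag{4}$$

Let $M=\bar\Delta+\|u\|^2$. Since $\omega\le2$ and $OPT\le\bar\Delta$,

$$\Delta(Y,\bar C)\le2\bar\Delta+8\|u\|^2\le8M,\qquad H\le2\,OPT+8\|u\|^2\le8M .$$

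Rounds never increase the cost, so every solution in this phase costs at most $8M$ on $Y$. In particular, $\|g\|^2\le2\|r\|^2+72\|u\|^2\le88M$.

To bound the excess, sum Lemma 5 over $N_2$ consecutive rounds starting from $\bar C$. The total decrease in cost is at most $8M$. The set $C_s$ is distributed as the input of a uniformly random one of these rounds. Conditioned on the earlier phases, we obtain

$$\mathbb E\,\mathrm{Ex}(Y,C_s)\le\frac{8M}{\kappa N_2}+60\delta\cdot16M\le968\,\delta M .\tag{5}$$

To bound the inner product, let $u^*=AP/(1+\omega)$ and

$$\Phi(u)=\big\langle u^*-u,\,(\mathrm{Id}+\omega A)(u^*-u)\big\rangle\ge0 .$$

We have $(\mathrm{Id}+\omega A)(u^*-u)=AP-\omega Au-u=x$, and $\mathrm{Id}+\omega A$ has operator norm at most 3. So $\Phi(u_{s+1})\le\Phi(u_s)-2\delta\langle g,x\rangle+3\delta^2\|g\|^2$, which yields

$$2\omega\langle g,x\rangle\le\frac\omega\delta\big(\Phi(u_s)-\Phi(u_{s+1})\big)+528\,\delta M .\tag{6}$$

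Insert (5) and (6) into (4). Because $1500\delta\le5$, the term $-5\|u\|^2$ absorbs the part of the error that is proportional to $\|u\|^2$. Thus

$$\mathbb E\|e_s\|^2\le\rho\,OPT+1500\,\delta\bar\Delta+\frac\omega\delta\,\mathbb E\big[\Phi(u_s)-\Phi(u_{s+1})\big].$$

Finally, average over $s$, and use $\omega\Phi(0)=\frac{\omega}{1+\omega}OPT\le OPT$ and $N_1\ge\delta^{-2}$. □

*Proof of Theorem 1.* The quantity $\|e_s\|^2$ is the cost of one assignment of $P$ to $C_s$, so $\Delta(P,C_s)\le\|e_s\|^2$. The output is the cheapest $C_s$. By Lemmas 6 and 7, its expected cost is at most

$$(\rho+\delta+1500\cdot47\,\delta)\,OPT\le\Big(3+\frac1m+\frac2t+\epsilon\Big)OPT .$$

The resource bounds were proved in Section 3.1. If the initial solution has expected cost at most $\alpha\,OPT$, then (3) shows that $N_0=\lceil\frac2\kappa\ln\alpha\rceil$ already gives $\mathbb E\,\Delta(P,\bar C)\le47\,OPT$. The remaining phases use at most $N_1N_2=O(1)$ rounds. □

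## 4 Conclusion

We have shown that the number of rounds of local search for Euclidean k-means need not grow linearly with $k$. For fixed $\epsilon$, a constant number of batched rounds turns any constant-factor solution into one of expected ratio $3+\epsilon$, and the whole algorithm has polylogarithmic depth and polynomial work. With $O(k^2)$ swap pairs per round, the expected ratio is $6+\epsilon$ and the work is $\tilde O(ndk)$. Neither result restricts the cluster sizes. Our analysis does not give ratio $3+\epsilon$ with $\tilde O(ndk)$ work, and its constants would have to be reduced considerably for practical use.
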